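# Boolean Task Composition Without Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent with goal-oriented value functions can solve every Boolean combination of goal-reaching tasks without further learning. Many skills, however, are available only as policies, which name an action but do not say what it is worth. We ask how many such policies are needed to solve the whole Boolean task algebra. In deterministic environments with $n$ goals and $k$ actions, we prove that the policies of the tasks with at most $k$ goals determine an optimal action for all $2^n-1$ non-empty tasks, and that none of them can be omitted. We then find the full trade-off between library size and performance in navigation domains. For every approximation ratio, the smallest library has $\Theta(n^J)$ policies, where the integer $J$ is given by an explicit covering problem. For example, with four moves, none of which sets the agent back by more than one step, $\Theta(n^4)$ policies are needed for ratios below 2, $\Theta(n^3)$ for ratios in $[2,5)$, and $\Theta(n^2)$ from 5 onwards. A memoryless rule making at most $kn$ policy calls per step attains these bounds, and the lower bounds allow unlimited memory.

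## 1 Introduction

Composition lets a reinforcement learning (RL) agent solve far more tasks than it has trained on. Nangue Tasse et al. (2020) show that goal-reaching tasks in a deterministic environment form a Boolean algebra, and that their extended value functions form a homomorphic one. Any expression built from conjunction, disjunction and negation can therefore be solved zero-shot.

Policies enter that construction only at the last step, when the agent maximises the composed value over goals and actions. This step compares the worth of one goal with that of another. A skill obtained by imitation, or supplied as a black-box controller, offers nothing to compare. If one skill walks left towards a blue square and another walks right towards a purple circle, their actions do not reveal which object is closer. Recovering the missing values by policy evaluation would require the further experience that composition is meant to avoid.

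We therefore ask: *can the Boolean task algebra be solved from policies alone, and how many are needed?* Our contributions are the following.

1. *Optimal composition of policies:* With $k$ actions, the policies of the tasks with at most $k$ goals suffice to solve every task optimally. The rule makes no more policy calls than value-based composition makes table look-ups, and it does not amplify per-step errors.

2. *A unique minimal library:* Every one of these policies is necessary. The cause is tie-breaking: if all policies break ties in the same order, the tasks with at most two goals are necessary and sufficient.

3. *An exact trade-off:* For each $j$, we determine the best approximation ratio attainable with $O(n^j)$ policies, and prove that no library of $o(n^{j+1})$ policies improves on it.

We illustrate the bounds in the 40-goal Four Rooms domain. There, 820 policies solve all of its roughly $10^{12}$ tasks within a factor of five, and 102,090 solve them optimally.

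## 2 Preliminaries

We adopt the setting of Nangue Tasse et al. (2020). Tasks are finite undiscounted Markov decision processes with action set $\mathcal A$ and a set $\mathcal G$ of $n$ absorbing goals.

**Assumption 1.** Tasks have the same states, actions, deterministic dynamics and non-terminal rewards. Each goal pays either $r_{\mathcal U}$ or $r_\varnothing\le r_{\mathcal U}$. Some goal is reachable from every state, and every cycle of non-terminal states has negative total reward.

We identify a task with the set $S\subseteq\mathcal G$ of goals that pay $r_{\mathcal U}$. The Boolean operators are then union, intersection and complement (Terrés-Caballero & van Hoof, 2026), so any Boolean expression is evaluated by computing its set $S$. Throughout, tasks are non-empty. The empty task requires one more policy.

The return of a path in task $S$ is the largest of its returns in the tasks $\{g\}$ with $g\in S$. This gives the disjunction identity of Van Niekerk et al. (2019):

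$$Q^*_S(s,a)=\max_{g\in S}Q^*_{\{g\}}(s,a).\tag{1}$$

An action $a$ is *$\varepsilon$-optimal* for $S$ at $s$ if $Q^*_S(s,a)\ge V^*_S(s)-\varepsilon$.

To measure approximate solutions, we use domains modelled on Four Rooms.

**Definition 1.** A *navigation domain* has finitely many positions, $k$ deterministic *moves* and a *stay* action, each with reward $-1$. The goals occupy disjoint non-empty sets of positions $X_g$. Staying in $X_g$ ends the episode at $g$, and staying elsewhere has no effect. The least number of moves from $x$ to $X_g$, written $d_g(x)$, is finite and smaller than $r_{\mathcal U}-r_\varnothing$.

Let $d_S=\min_{g\in S}d_g$. The optimal action for $S$ is to stay when $d_S=0$. Otherwise the optimal actions are the moves that lower $d_S$.

For an integer $b\ge1$, let $\mathcal D(k,b)$ be the class of navigation domains with $k$ moves in which no move raises any $d_g$ by more than $b$. Every navigation domain lies in such a class. A domain is *reversible* if every move can be undone by a single move, in which case it lies in $\mathcal D(k,1)$.

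## 3 Boolean Composition of Policies

We first formalise what an agent can do with policies alone, and then characterise the libraries that allow optimal composition. Proofs are collected in the supplementary material.

### 3.1 Libraries and Composition Rules

**Definition 2.** A *library* is a set $\mathcal L$ of tasks. For each $T\in\mathcal L$, the agent is given a deterministic policy $\pi_T$, optimal for $T$ unless stated otherwise. We call $\pi_T(s)$ the *vote* of $T$ at $s$. A *composition rule* receives a task $S$ and chooses actions, possibly at random. It may use its past actions, the names of the states it has visited, and the goals and votes found at those states. It is not given the dynamics or any values.

The *cost* of an episode in a navigation domain is its number of moves if it ends in a goal of $S$, and is infinite otherwise.

**Definition 3.** A library *achieves stretch $\alpha$* on a class of domains with goal set $\mathcal G$ if a single rule has expected cost at most $\alpha\,d_S(x)$ for every domain in the class, every choice of optimal library policies, every task $S$ and every start $x$.

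The agent does not control how the library policies break ties. To see why this matters, take three goals and three moves, where move $i$ approaches every goal except $g_i$. The task $\{g_1,g_2\}$ may vote for move 3, which is optimal whichever of its goals is nearer. The other two pairs may do likewise. The votes then say nothing about which goal is nearest, yet move $i$ is wrong for $\{g_1,g_2,g_3\}$ whenever $g_i$ is strictly nearest.

### 3.2 Endorsed Actions

Our rule never tries to identify the nearest goal. It treats the vote of a task as an endorsement by each of that task's goals, and looks for widely endorsed actions.

**Definition 4.** *Polling of order $j$* for a task $S$ at a state $s$ is the following procedure.

1. Set $A_g=\varnothing$ for every $g\in S$.
2. While some task $T\subseteq S$ has $|T|\le j$ and $\bigcap_{g\in T}A_g=\varnothing$, call $\pi_T(s)$ and add the result to $A_g$ for every $g\in T$.

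A family of sets is *$j$-wise intersecting* if any $j$ of its members, not necessarily distinct, have a common element.

**Lemma 1.** *Under Assumption 1, polling of order $j$ stops after at most $|\mathcal A|\,|S|$ calls, and the resulting sets $A_g$ are $j$-wise intersecting. If every vote is $\varepsilon$-optimal for its own task, then for some $g^*\in S$, every action in $A_{g^*}$ is $\varepsilon$-optimal for $S$.*

### 3.3 Optimal Composition

The agent does not know $g^*$, but an action endorsed by all goals is endorsed by $g^*$.

**Theorem 1.** *Let Assumption 1 hold, and let $k=|\mathcal A|$.*

*(i) After polling of order $k$, the sets $A_g$ have a common action. If every vote is $\varepsilon$-optimal, then every common action is $\varepsilon$-optimal for $S$.*

*(ii) Suppose every library policy chooses its first optimal action in one shared ordering of $\mathcal A$. Then after polling of order 2, the sets $A_g$ have exactly one common action, and it is optimal for $S$.*

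Taking $\varepsilon=0$ gives an optimal policy for every task in the algebra. The library need not be stored as separate policies. A single task-conditioned policy that is optimal on tasks with at most $k$ goals extends to all tasks, at $k|S|$ evaluations per step.

In a navigation domain, $k$ need only count the moves. The agent polls the single-goal tasks first, and stays if one of them votes to stay. Otherwise $d_S>0$, so all the votes it polls are moves.

**Theorem 2.** *Let $k\ge3$, and consider the reversible domains with $k$ moves in which each goal occupies a single position. A library achieves stretch 1 on this class if and only if it contains every task with at most $k$ goals. If library policies are required to share a tie-breaking order, the same holds with "at most two goals".*

In particular, policies for larger tasks cannot compensate for one missing small task.

## 4 Zero-shot Transfer With Smaller Libraries

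### 4.1 Randomising Over Actions

After polling of order $j<k$, there may be no action that every goal endorses. The agent can instead draw an action that each goal is likely to endorse. The following constant measures how well this can be done.

**Definition 5.** Let

$$q(k,j)=\max_{\mathcal F}\ \min_{\mu}\ \max_{F\in\mathcal F}\ \Pr_{a\sim\mu}[a\notin F],$$

where $\mathcal F$ ranges over non-empty $j$-wise intersecting families of subsets of $\{1,\dots,k\}$, and $\mu$ over distributions on $\{1,\dots,k\}$. Let

$$\sigma(k,j,b)=\frac1{1-(1+b)\,q(k,j)}$$

if the denominator is positive, and $\sigma(k,j,b)=\infty$ otherwise.

The *lottery rule* polls with order $j$ and draws its move from the best $\mu$ for the family $\{A_g\}$. Finding $\mu$ is a linear program in $k+1$ variables. The rule has no memory and does not need to know $b$.

**Theorem 3.** *If $\sigma(k,j,b)$ is finite, then the library of all tasks with at most $j$ goals achieves stretch $\sigma(k,j,b)$ on $\mathcal D(k,b)$, using the lottery rule.*

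### 4.2 Between Library Size and Stretch

One might hope to do better by choosing larger base tasks, or by exploring and remembering how the votes change. Our main result shows that neither helps until the library grows by a full factor of $n$.

**Theorem 4.** *Let $k\ge3$, $1\le j<k$ and $1\le\alpha<\sigma(k,j,b)$. There is $\kappa>0$, independent of $n$, such that for all large $n$, no library with fewer than $\kappa n^{j+1}$ tasks achieves stretch $\alpha$ on $\mathcal D(k,b)$. When $b=1$, the same bound holds on the reversible domains with $k+1$ moves.*

Let $J(k,\eta)$ be the least $j$ with $q(k,j)\le\eta$.

**Corollary 1.** *Fix $k\ge3$, $b\ge1$ and $\alpha\ge1$. The smallest library that achieves stretch $\alpha$ on $\mathcal D(k,b)$ has size*

$$\Theta\big(n^{J(k,\eta)}\big),\qquad\text{where }\ \eta=\frac{1-1/\alpha}{1+b}.$$

The exponent can be read from the next lemma, which collects facts about covering designs in our notation.

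**Lemma 2.** *Let $k\ge2$.*

*(i) $q(k,1)=1-1/k$, $\ q(k,k-1)=1/k$, $\ q(k,k)=0$ and $q(4,2)=2/5$.*

*(ii) $q(k,j)<1/2$ if and only if $k\le2^{j+1}-3$.*

*(iii) For $0<\eta<1/2$, we have $\frac{\ln(1+\eta k)}{4\eta}\le J(k,\eta)\le\big\lceil\frac{2\ln(1+\eta k)}{\eta}\big\rceil$.*

*(iv) $q(k+1,j+1)\le q(k,j)$.*

This has three consequences.

- When $b=1$, accepting some constant stretch lowers the exponent from $k$ to exactly $\lceil\log_2(k+3)\rceil-1$. For stretch $1+\varepsilon$ with $0<\varepsilon\le1$, the exponent is $\Theta(\varepsilon^{-1}\ln(1+\varepsilon k))$.
- When $b\ge k-1$, we have $\eta<1/k$ for every $\alpha$. Any constant stretch then requires $\Theta(n^k)$ policies, as optimality does.
- On reversible domains with $k\ge4$ moves, the smallest library has size between $\Omega(n^{J-1})$ and $O(n^J)$, where $J$ is the exponent for $\mathcal D(k,1)$.

### 4.3 The Four Rooms Domain

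For $k=4$ and $b=1$, the whole trade-off fits in three rows.

| Stretch $\alpha$ | Smallest library on $\mathcal D(4,1)$ | Polling order | Size of our library for $n=40$ |
|---|---|---|---|
| $1\le\alpha<2$ | $\Theta(n^4)$ | 4 | 102,090 |
| $2\le\alpha<5$ | $\Theta(n^3)$ | 3 | 10,700 |
| $5\le\alpha<\infty$ | $\Theta(n^2)$ | 2 | 820 |

The last column applies to the 40-goal Four Rooms domain of Nangue Tasse et al. (2020), with the goal reward large enough for Definition 1. Each row uses at most 160 policy calls per step. The lower bounds concern the whole class, and a particular map may need fewer policies.

## 5 Related Work

Exact composition was established for linearly-solvable problems by Todorov (2009), for disjunction in standard RL by Van Niekerk et al. (2019), and for all Boolean operators by Nangue Tasse et al. (2020). Following an observation of Nangue Tasse et al. (2022), Terrés-Caballero & van Hoof (2026) reduce the basis to two extended value functions. They also show that under stochastic dynamics every task may need a different action. These methods all rely on values, as does generalised policy improvement (Barreto et al., 2017). Our results remove that requirement and quantify its price: $O(n)$ goal-indexed value tables are replaced by $\Theta(n^k)$ policies.

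Among methods that combine policies directly, Peng et al. (2019) learn mixing weights for each new task, and Wiering & van Hasselt (2008) take votes among learners of a single task. We know of no earlier optimality guarantee, or lower bound, for zero-shot Boolean composition from actions alone.

With a shared tie-breaking order, the map $S\mapsto\pi_S(s)$ is a decision list (Rivest, 1987). Theorem 1(ii) is then a relative of the fact that rational choice is determined by pairwise choices (Arrow, 1959). The constant $1-q(k,j)$ is the least relative block size with which $k$ blocks can cover all $j$-subsets of a set (see Mills, 1979), and its reciprocal is an extremal fractional covering number (see Füredi, 1988). We claim no novelty for Lemma 2. Its proof uses greedy covering, the recursion of Schönheim (1964), and affine-geometry coverings (see Gordon et al., 1995). What is new is that these constants determine the cost of composing policies.

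## 6 Conclusion

The Boolean task algebra can be solved from polynomially many policies and no values, and we have determined the degree of that polynomial for every stretch. One practical lesson is that skills intended for composition should share a tie-breaking order, which lowers the degree from $k$ to 2.

Some gaps remain for stretch above 1. On reversible domains we determine the exponent only to within one. The domains of Theorem 4 let a goal occupy many positions, and we have not proved that bound for single-position goals. Its constant $\kappa$ is also very small, so the result is asymptotic.

## Broader Impact

This work is theoretical. It may help in reusing controllers whose internals are unavailable, but its guarantees depend on deterministic dynamics and on the quality of those controllers.

---

# Supplementary Material

## A Proofs for Optimal Composition

**Proof of Lemma 1.** A call to $\pi_T$ is made only when $\bigcap_{g\in T}A_g$ is empty, so its result is new to at least one $A_g$. Each call therefore increases $\sum_g|A_g|$, which is at most $|\mathcal A|\,|S|$. The stopping condition says that the sets are $j$-wise intersecting.

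Let $g^*\in S$ maximise $V^*_{\{g\}}(s)$. By (1), whenever $g^*\in T\subseteq S$,

$$V^*_T(s)=V^*_S(s)\qquad\text{and}\qquad Q^*_T(s,\cdot)\le Q^*_S(s,\cdot).\tag{2}$$

Each $a\in A_{g^*}$ is the vote of such a task $T$. Hence $Q^*_S(s,a)\ge Q^*_T(s,a)\ge V^*_S(s)-\varepsilon$. ∎

**Proof of Theorem 1.**

(i) Suppose each action $a$ is missing from some set $A_{g_a}$. These at most $k$ sets have empty intersection, contradicting Lemma 1. So a common action exists. Every common action lies in $A_{g^*}$, and is therefore $\varepsilon$-optimal.

(ii) Let $a^*$ be the first optimal action for $S$ at $s$. By (1), some $g^*\in S$ has $Q^*_{\{g^*\}}(s,a^*)=V^*_S(s)$, and (2) holds for this goal. If $g^*\in T\subseteq S$, then $a^*$ is optimal for $T$, and every action optimal for $T$ is optimal for $S$. Thus $\pi_T(s)=a^*$, and so $A_{g^*}=\{a^*\}$. Every $A_g$ meets this set, so $a^*$ is the only common action. ∎

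**Proof of Theorem 2.** Sufficiency follows from Theorem 1 and the remark on the stay action. For necessity, we first build a domain with prescribed optimal moves at its start.

Number the goals $1,\dots,n$. Suppose each goal $g$ is given a non-empty set $F_g$ of moves and an integer $L_g>n$. Form an undirected graph as follows.

- For each move $a$, attach a path $x_0,y_{a,1},\dots,y_{a,n}$ to the start $x_0$. Move $a$ leads from $x_0$ to $y_{a,1}$.
- Add one vertex for each goal $g$. For each $a\in F_g$, join it to $y_{a,g}$ by a new path of length $L_g-g$.

All degrees are at most $k$. At the vertices other than $x_0$, assign moves to edges arbitrarily and let spare moves do nothing. This gives a reversible domain.

Give $x_0$ level 0, $y_{a,i}$ level $i$ and goal $g$ level $L_g$, and interpolate along the new paths. Every edge joins consecutive levels, and no goal has a neighbour of higher level. Hence $d_g(x_0)=L_g$, and the moves that lower $d_g$ at $x_0$ are exactly those in $F_g$.

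Now let $S\notin\mathcal L$ with $|S|\le k$. Give each $h\notin S$ the full set of moves and $L_h=n+1$. The goals of $S$ will be farther away. Every move at $x_0$ is then optimal for any task $T\not\subseteq S$, and we let such tasks vote for the first move.

*Case $S=\{g\}$.* For each move $a^*$, take the domain with $F_g=\{a^*\}$ and $L_g=n+2$. No library task is contained in $S$, so all votes at $x_0$ have been specified.

*Case $|S|\ge2$.* Fix a surjection $\phi$ from the moves onto $S$, and let $F_g=\{a:\phi(a)\ne g\}$ for $g\in S$. For each $g^*\in S$, take the domain with $L_{g^*}=n+2$ and $L_g=n+3$ for the other goals of $S$. A task $T\subsetneq S$ votes for the first move $a$ with $\phi(a)\notin T$. This move approaches every goal of $T$, so it is optimal. The optimal moves for $S$ are those in $F_{g^*}$.

In each case we have a family of domains with identical votes at $x_0$, such that every move is suboptimal for $S$ in at least one of them. The first move of a rule has the same distribution throughout the family. Unless the rule never moves, some first move has positive probability. In a domain where that move is suboptimal, the expected cost exceeds $d_S(x_0)$.

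When $|S|\le2$, every vote specified above is the first optimal move of its task. This proves the statement for a shared tie-breaking order. ∎

## B Proof for the Lottery Rule

**Proof of Theorem 3.** Write $q=q(k,j)$ and $\sigma=\sigma(k,j,b)$. At a position with $d_S>0$, Lemma 1 and Definition 5 show that the chosen move lies in $A_{g^*}$ with probability at least $1-q$. Such a move lowers $d_S$ by one, and any other move raises it by at most $b$. The expected decrease is therefore at least $1-q-bq=1/\sigma$.

Let $\tau$ be the first time at which $d_S=0$, when the rule stays. For every $t$,

$$0\le\mathbb E\,d_S(x_{\min(t,\tau)})\le d_S(x_0)-\mathbb E[\min(t,\tau)]/\sigma.$$

Letting $t\to\infty$ gives $\mathbb E\tau\le\sigma\,d_S(x_0)$. ∎

## C Proofs for the Library Lower Bound

By the minimax theorem,

$$q(k,j)=\max_{\mathcal F}\ \max_\lambda\ \min_a\ \Pr_{F\sim\lambda}[a\notin F],\tag{3}$$

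where $\lambda$ ranges over distributions on $\mathcal F$. We also use the inequality of Hoeffding (1963): a sum of $R$ independent variables, each confined to an interval of length $c$, exceeds its mean by at least $t$ with probability at most $\exp(-2t^2/(Rc^2))$.

**Proof of Theorem 4.** We find a task containing only small library tasks, and then hide one nearby goal among its members.

*Step 1: constants.* Let $q=q(k,j)$, which is at least $1/k$ by Lemma 2(i). Take $\mathcal F$ and $\lambda$ attaining (3). The members of $\mathcal F$ are non-empty and every move is missed by one of them, so $|\mathcal F|\ge2$.

Put $\delta=\max\{0,1-(1+b)q\}$, so that $\alpha\delta<1$. Choose $\theta>0$ with $\alpha(\delta+2\theta)<1-\theta$. Then choose an integer $R$ so large that

$$R\,e^{-2\theta^2R/(1+b)^2}\le\theta,\qquad\theta R\ge3,\qquad v:=|\mathcal F|^R\ge j+1.$$

Let $\ell=\lceil(\delta+\theta)R\rceil$, so that $\ell+2\le(\delta+2\theta)R$. None of these constants depends on $n$.

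*Step 2: the task.* Let $n\ge v$, and suppose that

$$|\mathcal L|<\binom n{j+1}\Big/\binom v{j+1}.$$

It suffices to show that $\mathcal L$ does not achieve stretch $\alpha$. We use the standard averaging argument for Turán numbers. A uniformly random set of $v$ goals contains a given task of size at least $j+1$ with probability at most $\binom v{j+1}/\binom n{j+1}$. Hence some $S$ of size $v$ contains no library task with more than $j$ goals.

Identify $S$ with $\mathcal F^R$. Call the remaining goals *outside goals*, and identify them with distinct numbers in $\{1,\dots,n\}$.

*Step 3: the domains.* We build one domain for each $g^*\in S$. Let $B=n+1$, and consider words $w=a_1\cdots a_t$ of at most $RB$ moves.

For $g=(F_1,\dots,F_R)\in S$, the *progress* $z_g(w)$ is a sum over letters. Letter $a_i$ contributes $1$ if $a_i\in F_{\lceil i/B\rceil}$, and $-b$ otherwise.

We also define a counter $c(w)\in\{1,\dots,n\}$, which starts at 1. Move 1 raises it by one and move 2 lowers it by one, unless this would leave the range. Other moves do not change it. Set

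$$f_g(w)=\begin{cases}(\ell+2)B-z_g(w)&\text{if }g=g^*,\\(R+1)B-z_g(w)&\text{if }g\in S\setminus\{g^*\},\\|c(w)-g|&\text{if }g\notin S.\end{cases}$$

Call $w$ *closed* if $|w|=RB$ or $f_{g^*}(w)\le B$. Every word with no closed proper prefix is a position, and is *open* if it is not closed. The start is the empty word. At an open word, each move appends its letter. Since a letter adds at most 1 to any progress, all these positions satisfy

$$f_g(w)\ge B\ \text{ for }g\in S,\qquad f_h(w)<n\ \text{ for }h\notin S.\tag{4}$$

To each closed position $w$, attach its own undirected tree, made of two parts.

- The first is a path with vertices $1,\dots,n$, in which $w$ is vertex $c(w)$. Each outside goal $h$ is placed at vertex $h$.
- The second is a path $w,y_1,\dots,y_v$. The $i$th goal $g$ of $S$ is placed at the end of a new path of length $f_g(w)-i\ge1$ from $y_i$.

The tree has degree at most $3\le k$. Moves follow its edges, and spare moves do nothing. On the tree, let $f_g$ be the tree distance to the vertex holding $g$. This agrees with the value already assigned at $w$.

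Let $X_g$ be the set of all positions where $f_g=0$. These sets are non-empty and disjoint. Every move changes each $f_g$ by an amount in $[-1,b]$. Wherever $f_g>0$, some move lowers it. This is clear on the trees. At an open word $w$, use a member of $F_{\lceil(|w|+1)/B\rceil}$ if $g=(F_1,\dots,F_R)\in S$, and move 1 or 2 if $g\notin S$. It follows that $d_g=f_g$. With $r_{\mathcal U}-r_\varnothing$ large enough, the domain lies in $\mathcal D(k,b)$.

For the reversible statement, where $b=1$, add a move that deletes the last letter of a non-empty word and does nothing at other positions. The domain becomes reversible. The new move changes each $f_g$ by at most one, so $d_g=f_g$ still holds.

*Step 4: the votes.* For each word $w$ with $|w|<RB$, define the vote of $T\in\mathcal L$ as follows.

- If $T$ contains an outside goal, take one nearest to $c(w)$, with ties broken by number. Vote to stay if it equals $c(w)$, and otherwise vote for the move that takes the counter towards it. By (4), this is optimal whenever $w$ is open.
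- If $T\subseteq S$, then $|T|\le j$ by Step 2. The sets in coordinate $\lceil(|w|+1)/B\rceil$ of its goals therefore have a common move. Vote for the first such move. When $w$ is open, it lowers $d_g$ for every $g\in T$, so it is optimal.

These votes do not depend on $g^*$. Use them at open words, and use any optimal actions elsewhere.

*Step 5: the cost.* Fix a rule. Simulate it on task $S$ for $RB$ moves, treating every word shorter than $RB$ as open and supplying the votes of Step 4. Let $W_t$ be the word after $t$ moves. If the rule ends the episode or stops moving, keep $W_t$ constant from then on.

The simulation does not involve $g^*$. Using the same random choices, the real run in the domain for $g^*$ agrees with it until a closed word is reached.

Draw the $R$ coordinates of $g^*$ independently from $\lambda$, and independently of the simulation. For a fixed word $w$, the quantity $z_{g^*}(w)/B$ is a sum of $R$ independent terms, one for each block of $B$ letters, with partial and empty blocks allowed. Each term lies in $[-b,1]$. Each letter has expected contribution at most $1-(1+b)q$, so each term has mean at most $\delta$. Hoeffding's inequality gives

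$$\Pr[z_{g^*}(w)\ge\ell B]\le e^{-2\theta^2R/(1+b)^2}.$$

Condition on the simulation, and apply this to $W_0,W_B,\dots,W_{(R-1)B}$. With probability at least $1-\theta$, all $R$ of these words have progress below $\ell B$.

A move adds at most 1 to the progress, and this includes the deleting move when $b=1$. On the event above, $z_{g^*}(W_t)<(\ell+1)B$ for every $t<RB$, so all of these words are open. By (4), none of them holds a goal of $S$. The real run then has cost at least $RB$.

Averaging over $g^*$, there is a domain in which the expected cost is at least

$$(1-\theta)RB>\alpha(\delta+2\theta)RB\ge\alpha(\ell+2)B.$$

At the start, $d_S\le d_{g^*}=(\ell+2)B$. Hence the rule does not achieve stretch $\alpha$. ∎

**Proof of Corollary 1.** We have $\sigma(k,j,b)\le\alpha$ exactly when $q(k,j)\le\eta$. Since $0\le\eta<1/2$, Lemma 2(i) gives $2\le J\le k$ for $J=J(k,\eta)$. Apply Theorem 3 with $j=J$ and Theorem 4 with $j=J-1$. ∎

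## D Proofs of Properties of the Covering Constant

**Proof of Lemma 2.** By definition, $q(k,j)$ is non-increasing in $j$. By (3), it is non-decreasing in $k$, since a new element can be left out of every set.

(i) For $j=1$, the uniform $\mu$ gives $q\le1-1/k$, and the family of singletons attains this. The argument of Theorem 1(i) gives $q(k,k)=0$.

The family of all $(k-1)$-sets shows that $q(k,k-1)\ge1/k$. Conversely, a family with a common element has value 0. So take a $(k-1)$-wise intersecting family with no common element, and choose a member $F_a\not\ni a$ for each $a$. If some member missed two elements, it would have empty intersection with the sets $F_a$ of the other $k-2$ elements. Hence every member misses at most one element, and the uniform $\mu$ gives $1/k$.

For $q(4,2)$, put weights $\frac15,\frac15,\frac15,\frac25$ on $\{1,4\},\{2,4\},\{3,4\},\{1,2,3\}$. Every element is missed with probability $2/5$, so $q(4,2)\ge2/5$. Conversely, an intersecting family containing a singleton has a common element. In any other intersecting family, the two-element members either share an element or form a triangle.

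- If they share the element 4, or there are none, then $\mu=(\frac15,\frac15,\frac15,\frac25)$ gives every member mass at least $3/5$.
- If they form a triangle, every member contains two of its vertices. The uniform distribution on the triangle gives every member mass at least $2/3$.

(ii) Suppose $q(k,j)\ge1/2$, and take $\lambda$ attaining (3). Each element lies in $F\sim\lambda$ with probability at most $1/2$, so some $F_1$ in the support has $|F_1|\le k/2$.

For non-empty $I\subseteq F_1$, we have $\mathbb E|F\cap I|\le|I|/2$, while $|F_1\cap I|=|I|$. Hence some $F$ has $|F\cap I|<|I|/2$, that is, $|I|\ge2|F\cap I|+1$. Start from $I=F_1$ and replace $I$ by $F\cap I$ a total of $j-1$ times. The result is non-empty because the family is $j$-wise intersecting. Thus $|F_1|\ge2^j-1$, and $k\ge2^{j+1}-2$.

Conversely, take as elements the $2^{j+1}-2$ affine hyperplanes of $\mathbb F_2^j$. For each point $z$, let $F_z$ be the set of hyperplanes through $z$. Any $j$ points lie in a common hyperplane, and every hyperplane misses half of the points. Hence $q(2^{j+1}-2,j)\ge1/2$.

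(iii) Suppose $q(k,j)>\eta$. By (3), for every non-empty $I$, some member $F$ of an extremal family has $|I\setminus F|>\eta|I|$. This integer is then at least 1, and so at least $(1+\eta|I|)/2$. Replacing $I$ by $I\cap F$ therefore multiplies $1+\eta|I|$ by at most $1-\eta/2$. Starting from all $k$ elements, $I$ remains non-empty for $j$ steps. Hence $1<(1+\eta k)e^{-\eta j/2}$, which gives the upper bound.

For the lower bound, if $\eta k<1$ then (i) gives $J=k\ge\ln(1+\eta k)/\eta$. Otherwise let $u=\lceil1/(2\eta)\rceil-1$, so that $1/(4\eta)\le u<1/(2\eta)$. Let $i$ be the largest integer with $u(2^{i+1}-2)\le k$. Then $i\ge1$ and $2^{i+1}>1+\eta k$.

Take $u$ disjoint copies of the set of affine hyperplanes of $\mathbb F_2^i$. For each copy and each point $z$, form a set consisting of $F_z$ in that copy together with all of the other copies. Among any $u(i+1)-1$ of these sets, some copy is singled out at most $i$ times, so they have a common element in that copy. A uniformly random set misses each element with probability at least $1/(2u)>\eta$. Therefore $J\ge u(i+1)\ge\ln(1+\eta k)/(4\eta)$.

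(iv) Take a $(j+1)$-wise intersecting family on $k+1$ elements. If its only member is the full set, its value is 0. Otherwise fix a member $F_0$ with at most $k$ elements. The sets $F\cap F_0$ are $j$-wise intersecting, so some $\mu$ misses each of them with probability at most $q(k,j)$. The same $\mu$ serves for the original family. ∎
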